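\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Constructing strongly adjacent subdivisions\\ of subset partition graphs on few symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  H\"ahnle showed that a subset partition graph with the singleton property can be subdivided so as
  to gain strong adjacency and end-point count, if the number $n$ of symbols is multiplied by a
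  factor proportional to the maximum degree $\Delta$. For $\Delta\geq3$ we determine the worst-case
  cost of such a subdivision up to an additive constant, when the singleton property is kept and
  the new sets and their dimension may be chosen freely. The number of symbols needed is
  \[ \max\{2\Delta,\ n+2\log_2 n+\log_2\Delta\}+O(1). \]

  The lower bound uses expanders. For the upper bound we prove that, for large $d$, the Johnson
  graph $J(2d,d)$ contains an induced subdivision of every connected graph with maximum degree at
  most $d-K$ and at most $c\binom{2d}{d}/d^2$ edges, where $K$ and $c>0$ are absolute constants.
\end{abstract}

\section{Introduction}

To find out which features of a polyhedron control the diameter of its graph, one can discard the
geometry and remember only which facets meet at each vertex. Kim~\cite{Kim14} proposed a framework
in which such features can be imposed one at a time.

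\begin{definition}
  Let $S$ be a set of $n$ \emph{symbols} and $\cA$ a family of $d$-subsets of $S$, where
  $1\leq d\leq n$. A \emph{subset partition graph} (SPG) of \emph{dimension} $d$ is a connected
  graph whose vertices are the blocks of a partition of $\cA$.
\end{definition}

The \emph{Johnson graph} $J(n,d)$ has the $d$-subsets of $S$ as vertices, two of them being adjacent
if they share $d-1$ symbols. An SPG has
\begin{itemize}
  \item the \emph{singleton property}, if each block consists of one set;
  \item \emph{strong adjacency}, if two different blocks are adjacent exactly when they contain
    sets that are adjacent in $J(n,d)$; and
  \item \emph{end-point count}, if no $d-1$ symbols lie in three sets of $\cA$.
\end{itemize}
The SPGs with the first two properties are the connected induced subgraphs of Johnson graphs, and
those without triangles also have the third. For a connected simple graph $G$, let $s(G)$ be the
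least number of symbols of an SPG, of any dimension, that has all three properties and is isomorphic
to a subdivision of $G$.

H\"ahnle~\cite{Hah12} proved that $s(G)\leq\lceil16e\Delta\rceil\,n$ if $G$ is a singleton SPG on
$n$ symbols with maximum degree $\Delta$. For cubic graphs this is $131n$. He applied the result to
paths, and suggested developing it further together with a study of other graph structures. Later
work has concentrated on diameters. Bogart and Kim~\cite{BK18} found superlinear SPGs with further
polyhedral properties. Long induced paths in $J(n,d)$ were constructed in~\cite{San13,CS17}, and
their maximum length is now known exactly for fixed $d$ and large $n$~\cite{GPRS26}. Naimi and
Shaw~\cite{NS10} studied which graphs are induced subgraphs of Johnson graphs without subdivision.
For general $G$, we know of no earlier improvement of H\"ahnle's bound.

We show how far that bound can be improved. All logarithms are binary. For
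$3\leq\Delta<\binom{n}{\lfloor n/2\rfloor}$, the largest value of $s(G)$ among singleton SPGs on $n$
symbols with maximum degree at most $\Delta$ is
\[ \max\{2\Delta,\ n+2\log n+\log\Delta\}+O(1). \]
Thus cubic graphs need $2\log n+O(1)$ \emph{additional} symbols in the worst case. Similarly, for
$3\leq\Delta\leq m$, the largest value of $s(G)$ among connected graphs with at most $m$ edges and
maximum degree at most $\Delta$ is
\[ \max\{2\Delta,\ \log m+\tfrac52\log\log m\}+O(1), \]
where H\"ahnle's theorem gives $O(\Delta\log m)$. Both error terms are absolute; see
Theorem~\ref{thm:main}. Our construction keeps only the graph $G$, whereas H\"ahnle's also keeps
copies of the original sets at the branch vertices. Our lower bound applies to constructions of
either kind.

The closest results in spirit concern the hypercube. Benjamini, Kalifa and Tzalik~\cite{BKT25} showed
that the $n$-cube contains every connected graph with at most $c2^n/n$ edges as a minor, and Hogan
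et al.~\cite{HMS25} showed with expanders that this order is best possible. We adapt the latter
argument for our lower bound. From both papers we take the idea of running a Bene\v{s}
network~\cite{Ben65} along a time coordinate. Our upper bound faces two further difficulties: the
subdivision must be induced, and the Johnson graph is not a product. We address the first with the
checksums of Graham and Sloane~\cite{GS80}. For the second we let one part of a set select a
permutation that acts on another part, an idea familiar from the zig-zag product~\cite{RVW02}.

\section{Obtaining strong adjacency from a bounded colouring}\label{sec:sep}

In Sections~\ref{sec:sep}--\ref{sec:stars}, $d$ is large, $n=2d$ and $J=J(2d,d)$. We write
$|J|=\binom{2d}{d}$. Implied constants are absolute, except that a constant in the conclusion of a
lemma may depend on a constant in its hypothesis.

Let $G$ be a connected simple graph with at least one edge. Our plan is to draw $G$ in $J$ with a
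bounded amount of overlap, and then to remove the overlap with $O(1)$ new symbols. A \emph{drawing}
of $G$ consists of
\begin{enumerate}
  \item for each vertex $v$ of $G$, an induced star in $J$ with one leaf for each edge at $v$; and
  \item for each edge of $G$, a walk in $J$ between its two leaves.
\end{enumerate}
The \emph{pieces} of the drawing are the stars and the steps of the walks. An edge of $J$ that is
traversed several times gives several pieces. Two subgraphs \emph{touch} if they share a vertex or
are joined by an edge.

\begin{lemma}[Separation Lemma]\label{lem:sep}
  Suppose the pieces of a drawing of $G$ have been given $K$ colours so that no two pieces of the
  same colour touch. Then $J(2d+2K,d+K)$ contains a triangle-free induced subdivision of $G$.
\end{lemma}
\begin{proof}
  Add symbols $\alpha_i,\beta_i$ for $i\in[K]$. For a vertex $z$ of $J$ and $I\subseteq[K]$, put
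  \[ z^I=z\cup\{\alpha_i:i\notin I\}\cup\{\beta_i:i\in I\}. \]
  Then $z^I$ and $w^{I'}$ are adjacent exactly if $I=I'$ and $z,w$ are adjacent, or if $z=w$ and
  $|I\triangle I'|=1$.

  For each piece of colour $i$, take the sets $z^{\{i\}}$ with $z$ in the piece. These induce the
  disjoint union of the pieces. Each edge of $G$ gives a sequence of pieces: a star, the steps of a
  walk, and another star. Two consecutive pieces meet at a specified vertex $z$, so they have
  different colours $i,j$. For this \emph{junction} we add the set $z^{\{i,j\}}$. Among the sets
  taken first, its neighbours are just $z^{\{i\}}$ and $z^{\{j\}}$.

  If the sets of two junctions are equal or adjacent, they have the same colours $i,j$. Their pieces
  of colour $i$ touch and hence coincide, and so do their pieces of colour $j$. Two pieces are
  consecutive at most once, so the junctions are the same. The chosen sets therefore induce a
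  subdivision of $G$ in which every edge is subdivided.
\end{proof}

Call a list of edges of $J$, possibly with repetitions, \emph{tame} if its entries can be given
$O(1)$ colours so that no two of the same colour touch. Call a list of pairs of vertices
\emph{routable} if the pairs can be joined by walks whose steps together form a tame list. A union of
$O(1)$ tame lists is tame. Hence we may reverse routings, and we may unite or concatenate $O(1)$ of
them.

We will often use K\H{o}nig's theorem that a bipartite multigraph of maximum degree $r$ splits into
$r$ matchings. In particular, a list of ordered pairs from a finite set, in which each element occurs
$O(1)$ times, is covered by $O(1)$ permutations of that set. The following consequence is
classical~\cite{Ben65}; see also~\cite{BKT25,HMS25}.

\begin{lemma}\label{lem:box}
  Every permutation $\sigma$ of a finite product $\Omega_1\times\dots\times\Omega_r$ is a product of
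  $2r-1$ permutations which, in turn, change only coordinate $1,2,\dots,r,\dots,2,1$.
\end{lemma}
\begin{proof}
  Let $\Omega'=\Omega_2\times\dots\times\Omega_r$. Joining the $\Omega'$-part of each point $z$ to
  that of $\sigma(z)$ gives an $|\Omega_1|$-regular bipartite multigraph. Split it into perfect
  matchings indexed by $\Omega_1$. Change the first coordinate of each $z$ to the index of its
  matching, permute each copy of $\Omega'$ along its matching by induction, and then correct the
  first coordinate.
\end{proof}

\section{A routing construction}\label{sec:route}

Our goal in this section is a family of $\Theta(|J|/d^2)$ terminals between which any pairing is
routable. The walks will have length $O(d)$, and they will stay close to the sets with one fixed
checksum. A few symbols will serve as a clock that tells a walk which move is currently allowed, and a
few more as a register that corrects the checksum. We first set up these notions.

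\paragraph{Labels.}
Let $S=\{0,\dots,n-1\}$, and let $N=2^k=q^2$ be the power of $4$ with $n/100<N\leq n/25$. Let
$\Gamma=\mathbb{F}_2^k$ have basis $e_1,\dots,e_k$. Write $\Gamma=\Gamma_1\oplus\Gamma_2$, where the
summands are spanned by the two halves of the basis. A symbol $a$ lies in \emph{row}
$\lfloor a/N\rfloor$. Its \emph{label} $\ell(a)\in\Gamma$ is the binary expansion of $a\bmod N$, with
$e_1$ as the least significant digit. The \emph{checksum} of $x\subseteq S$ is
$\ell(x)=\sum_{a\in x}\ell(a)$, and the checksum of a pair of symbols is called its \emph{type}. A set
\emph{splits} a pair if it contains exactly one of its symbols. \emph{Flipping} the pair then replaces
this symbol by the other one. The edges of $J$ are exactly the flips.

For $t\in\Gamma$, the \emph{$t$-signature} of a set $x$ lists the parities of its intersections with
the rows and, if $t\neq0$, the value of $\ell(x)$ in the first non-zero coordinate of $t$. There are
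$O(1)$ possible signatures. A pair of type $0$ meets two rows, so
\begin{equation}\label{eq:sig}
  \parbox{0.84\textwidth}{two sets with the same $t$-signature have sizes of equal parity, and they
  do not differ by a flip of type $0$ or $t$.}
\end{equation}

\paragraph{Clocks and registers.}
Choose $2\lceil\log^2n\rceil$ pairs of each of the types $0,e_1,\dots,e_k$, each with one symbol in
row $0$ and one in row $1$, so that
\begin{equation}\label{eq:far}
  \ell(a)+\ell(b)\notin\Gamma_1\cup\Gamma_2\quad\text{whenever $a$ and $b$ belong to different chosen pairs.}
\end{equation}
This can be done greedily, since an earlier symbol excludes at most $4q$ of the $N$ candidates for the
next pair. The chosen pairs are disjoint. Let $R$ be the union of half of the pairs of each type, and
$R'$ the union of the others. Then $|R|=|R'|=O(\log^3n)$.

A set $u\subseteq R$ is \emph{valid} if it splits at least $k+7$ chosen pairs of type $0$ and at least
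one of each type $e_j$. In a fixed order of the chosen pairs, its first $k+7$ split pairs of type $0$
are its \emph{clock pairs}, and its first split pair of each type $e_j$ is a \emph{register pair}. A
\emph{unit} is the family of all sets obtained from a valid set by flipping clock and register pairs.
The units partition the valid sets. Each has $LN$ members, all of the same size, where $L=128N$.

The clock pairs of $u$ encode a vertex of the cube $\{0,1\}^{k+7}$. The position of this vertex in the
reflected Gray code is the \emph{time} of $u$, a number in $\{0,\dots,L-1\}$. In each unit, every
combination of a time and a checksum occurs exactly once. The same definitions apply to $R'$. Let
$\cU$ and $\cU'$ be the sets of units of $R$ and $R'$.

\paragraph{Good sets.}
Let $T=S\setminus(R\cup R')$. Cut $S$ into consecutive intervals $S_1,\dots,S_p$ with lengths between
$N/4$ and $N/2$, so that $p\leq400$, and put $T_i=S_i\cap T$. A \emph{switch} is a pair $\{2j,2j+1\}$
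contained in some $T_i$. Switches have type $e_1$. A set $x\subseteq S$ is \emph{rich} if it splits at
least $|S_i|/5$ switches in each $T_i$. It is \emph{good} if it is rich and each $|x\cap T_i|$ is
within $2\sqrt n$ of $|T_i|/2$. Both properties depend only on $x\cap T$.

A vertex $A$ of $J$ is \emph{typical} if every $z$ within distance $3$ of $A$ has the following
properties: $z$ is good; $z\cap R$ is valid; and for each $t\in\Gamma$, the set $z$ splits at least
$N/3$ of the $N$ disjoint pairs of type $t$ between rows $2$ and $3$.

\begin{lemma}\label{lem:typ}
  If $j$ is within $|R|$ of $|T|/2$, then at least half of the $j$-subsets of $T$ are good. At least
  half of the subsets of $R'$ are valid. At least half of the vertices of $J$ are typical.
\end{lemma}
\begin{proof}
  A uniformly random subset splits disjoint pairs independently with probability $1/2$, and $T_i$
  contains $(1/2-o(1))|S_i|$ switches. By Hoeffding's inequality, all the above requirements on split
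  pairs hold, with six pairs to spare, with probability $1-o(1/n)$. This gives the second claim.
  Conditioning a subset of $T$ to have size $j$, or a subset of $S$ to have size $d$, increases the
  failure probability by a factor $O(\sqrt n)$.

  For a random $j$-subset $y$ of $T$, the variable $|y\cap T_i|$ has variance at most $|T_i|/4$ and
  mean within $|R|$ of $|T_i|/2$. By Chebyshev's inequality, all these variables are within $\sqrt n$
  of their means with probability at least $3/4$. So with probability at least $3/4-o(1)$, the set $y$
  is good and remains good when up to six symbols are added or removed. This gives the first claim.
  The third follows by conditioning on $A\cap(R\cup R')$.
\end{proof}

\paragraph{Ports.}
Fix $\omega\in\Gamma$ such that the set $Z$ of vertices of $J$ with checksum $\omega$ contains at least
$|J|/(2N)$ typical vertices. Each label occurs at most $100$ times, so
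\begin{equation}\label{eq:Z}
  \text{every vertex of $J$ has at most $100d$ neighbours in $Z$.}
\end{equation}
Put $D=S\setminus R$. For $U\in\cU$, let $X_U$ be the family of subsets of $D$ of size $d-|u|$, where
$u\in U$. For $x\in X_U$, a time $\tau$ and $\delta\in\Gamma$, we write
\[ [U,x,\tau,\delta] \]
for the unique vertex $x\cup u$ of $J$ such that $u\in U$ has time $\tau$ and
$\ell(x\cup u)=\omega+\delta$. We call $\delta$ its \emph{defect}. The \emph{port} $(U,x)$ is the path
formed by the vertices $[U,x,\tau,0]$ for $0\leq\tau<L$. It is \emph{good} if $x$ is good. Each
$z\in Z$ for which $z\cap R$ is valid lies on exactly one port.

\begin{lemma}[Routing Lemma]\label{lem:route}
  Consider a list of pairs of vertices that lie on good ports. If each port carries $O(1)$ of the
  listed vertices, counted with multiplicity, then the list is routable.
\end{lemma}

The proof occupies the rest of this section. We start with a property of the clock.

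\begin{lemma}\label{lem:gray}
  The edges of the reflected Gray code can be given eight colours so that no two edges of the same
  colour touch in the cube.
\end{lemma}
\begin{proof}
  The code uses all edges of direction $1$. In direction $j\geq2$, it uses the edges whose ends have
  their first $1$ in position $j-1$. Two touching edges of the same direction are distinguished by
  the parity of the sum of their other coordinates. So it suffices to separate different directions
  with four colours.

  Reserve one colour for direction $1$. If an edge of direction $i\geq2$ touches an edge of direction
  $j>i$, then an end of the latter arises from an end of the former by erasing its first $1$. Each
  vertex lies on at most one edge of direction at least $2$. Hence each edge of direction $i\geq2$
  touches at most two edges of larger direction. Greedy colouring in order of decreasing direction
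  uses three colours.
\end{proof}

A \emph{gate} of type $t\neq0$ is given by a set $W\subseteq D$ and a rule that assigns to some sets
$y\subseteq D\setminus W$ a pair of type $t$ inside $W$. The gate acts on $x\subseteq D$ by flipping the
pair assigned to $x\setminus W$, if there is one and $x$ splits it. Otherwise it fixes $x$. Thus a gate
is an involution. By convention, the only gate of type $0$ is the identity.

A \emph{program} consists of a sequence $t_0,\dots,t_L$ in one of the spaces $\Gamma_1,\Gamma_2$, and a
gate $g_\tau$ of type $t_\tau$ for each $\tau<L$. We require that $t_0=t_{L-1}=t_L=0$ and that
consecutive terms differ in at most one coordinate. The program \emph{computes} all permutations
$\sigma_{L-1}\cdots\sigma_0$ of $X_U$ in which each $\sigma_\tau$ is a permutation of $X_U$ with
$\sigma_\tau(x)\in\{x,g_\tau(x)\}$ for all $x$.

A \emph{demand} is a list of triples $(U,x,x')$ with $U\in\cU$ and $x,x'\in X_U$, in which each port
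occurs $O(1)$ times as $(U,x)$ or $(U,x')$. We identify such a triple with the pair of vertices
$[U,x,0,0]$ and $[U,x',0,0]$.

\begin{lemma}\label{lem:program}
  The edges of all ports form a tame list. Moreover, if one program computes a permutation $\sigma^U$
  of $X_U$ for each $U\in\cU$, then the demand formed by all triples $(U,x,\sigma^U(x))$ is routable.
\end{lemma}
\begin{proof}
  We use the following edges of $J$:
  \begin{itemize}
    \item \emph{clock edges} from $[U,x,\tau,\delta]$ to $[U,x,\tau+1,\delta]$, where $\tau<L-1$ and
      $\delta\in\{0,t_{\tau+1}\}$;
    \item \emph{register edges} from $[U,x,\tau,t_\tau]$ to $[U,x,\tau,t_{\tau+1}]$, where
      $t_\tau\neq t_{\tau+1}$; and
    \item \emph{gate edges} from $[U,x,\tau,0]$ to $[U,g_\tau(x),\tau,t_\tau]$, where $g_\tau(x)\neq x$.
  \end{itemize}
  They include the edges of the ports. A walk arrives at time $\tau$ with defect $0$ or $t_\tau$. If
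  $\sigma_\tau$ moves its current subset of $D$, it traverses a gate edge, forwards or backwards, and
  its defect is again $0$ or $t_\tau$. If the defect is non-zero, the walk changes it to $t_{\tau+1}$,
  using a register edge if necessary. It then takes a clock edge. At time $L-1$ its defect is $0$, and
  it returns along its port to time $0$. Since the $\sigma_\tau$ are permutations, each edge is used
  $O(1)$ times. It remains to show that the set of all these edges is tame.

  The colour of an edge records its kind and the parity of $|u|$ for $u\in U$. Among the chosen pairs
  that $u$ splits, other than clock and register pairs, count those whose smaller symbol lies in $u$.
  The colour also records the parity of this count, which depends only on $U$. It further records the
  following.
  \begin{itemize}
    \item For a clock edge: the colour of the step from $\tau$ to $\tau+1$ in Lemma~\ref{lem:gray},
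      whether $\delta=0$, and the $0$-signature of $x$.
    \item For a register edge: the parity of $\tau$, and the $(t_\tau+t_{\tau+1})$-signature of $x$.
    \item For a gate edge that flips the pair $P\subseteq W$: the parity of $\tau$, whether $x$
      contains the smaller symbol of $P$, and the $t_\tau$-signatures of $y=x\setminus W$ and
      $w=(x\cap W)\setminus P$.
  \end{itemize}
  This uses $O(1)$ colours. Let $f,f'$ be edges of the same colour with ends $z\in f$ and $z'\in f'$
  that are equal or differ by a flip. We show that $f=f'$.

  The flip cannot have one symbol in $R$ and one in $D$, by the parity of $|u|$. Suppose it lies in
  $R$. Its type is the sum of two defects, so it belongs to $\Gamma_1\cup\Gamma_2$. By~\eqref{eq:far},
  the flipped pair is a chosen pair. By the second recorded parity, it is a clock or register pair. So
  in every case $z$ and $z'$ have the same unit, and their clocks are equal or adjacent in the cube.
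  It follows that $f$ and $f'$ have the same parameter $\tau$. For clock edges this is
  Lemma~\ref{lem:gray}. For the other kinds it holds because adjacent clocks have times of different
  parity.

  The sets $z\cap D$ and $z'\cap D$ are equal, or they differ by a flip whose type is the sum of the
  two defects. For clock edges the defects are equal. For register edges their sum is $0$ or
  $t_\tau+t_{\tau+1}$. In both cases \eqref{eq:sig} excludes the flip, and $f=f'$.

  For gate edges, the sum of the defects is $0$ or $t_\tau$, and the sets $y$ and $w$ are the same at
  both ends of an edge. By~\eqref{eq:sig} applied to $y$, a flip between $z\cap D$ and $z'\cap D$ must
  lie inside $W$. Hence $f$ and $f'$ have the same $y$, and so the same $P$. Both $z$ and $z'$ split
  $P$, so this flip is $P$ itself or is disjoint from $P$. The second case is excluded
  by~\eqref{eq:sig} applied to $w$. Thus $f$ and $f'$ have the same $w$ as well. Their colour
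  determines $x\cap P$, so $f=f'$.
\end{proof}

\begin{lemma}\label{lem:switch}
  A demand is routable if in each of its triples $x'$ arises from $x$ by flipping switches.
\end{lemma}
\begin{proof}
  Let $P_1,\dots,P_r$ be the switches. Take $t_\tau=e_1$ for $0<\tau<L-1$. Starting at time $1$, use
  gates that flip $P_1,\dots,P_r,\dots,P_1$ in turn, followed by identity gates. There is room for
  this because $2r\leq n<L-2$. Each class of $X_U$ under flipping switches is a product of $r$ sets of
  size one or two. By Lemma~\ref{lem:box}, the program computes every permutation that preserves
  these classes. The demand is covered by $O(1)$ such permutations for each $U$, so
  Lemma~\ref{lem:program} applies.
\end{proof}

To move beyond these classes, we want to permute $N$ symbols arbitrarily. A program can change its
type only slowly, so we need to group the transpositions by type.

\begin{lemma}\label{lem:sort}
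  Every permutation of $\Gamma$ is a product of twelve involutions, each with at most $5q$
  transpositions $(a\ b)$ of any given type $a+b$. The types lie in $\Gamma_2$ for the middle four
  involutions and in $\Gamma_1$ for the others. The identity counts as an involution.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:box}, it suffices to write a permutation $\sigma$ that preserves each coset of
  $\Gamma_i$ as a product of four such involutions with types in $\Gamma_i$. Let $\rho$ be a uniformly
  random permutation that preserves each coset. Both factors of $\sigma=(\sigma\rho^{-1})\rho$ are
  uniformly distributed. Every permutation is a product of two involutions. For each factor and each
  coset, choose such a factorization uniformly and independently.

  Each of the four resulting involutions has independent restrictions to the $q$ cosets, and the
  distribution of each restriction is invariant under conjugation. So a given pair in a coset is a
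  transposition with probability at most $1/(q-1)$. Two given disjoint pairs are both transpositions
  with probability at most $1/((q-1)(q-3))$. A coset contains $q/2$ pairs of a given type
  $t\in\Gamma_i\setminus\{0\}$, and they are disjoint. The number $\xi$ of transpositions among them
  therefore satisfies $\mathbb{E}\xi\leq1$ and $\mathbb{E}\xi(\xi-1)\leq1$. The sum over all cosets
  has mean at most $q$ and variance at most $2q$, so it exceeds $5q$ with probability at most
  $1/(8q)$. A union bound over four involutions and $q-1$ types finishes the proof.
\end{proof}

\begin{lemma}\label{lem:block}
  Let $W\subseteq D$ contain exactly one symbol of each label. A demand is routable if in each of its
  triples $x$ and $x'$ are rich and agree outside $W$.
\end{lemma}
\begin{proof}
  Suppose we are given a permutation $\pi_y$ of $W$ for each $y\subseteq D\setminus W$. We first show
  that the demand formed by all triples
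  \begin{equation}\label{eq:wires}
    (U,\ y\cup w,\ y\cup\pi_y(w)),\qquad w\subseteq W,\quad y\cup w\in X_U,
  \end{equation}
  is routable. Identify $W$ with $\Gamma$. By Lemma~\ref{lem:sort} and concatenation, we may assume
  that all $\pi_y$ are involutions with types in the same $\Gamma_i$, each type occurring at most $5q$
  times. Let $t_\tau$ follow a Hamilton cycle of the cube $\Gamma_i$ from $0$ back to $0$, resting for
  $5q$ steps at each non-zero vector. This takes fewer than $L-1$ steps. Let the $j$-th gate of type
  $t$ assign to $y$ the $j$-th transposition of type $t$ of $\pi_y$, if there is one. Now apply
  Lemma~\ref{lem:program} with $\sigma_\tau=g_\tau$.

  Next we choose the $\pi_y$. Divide the subsets of $D\setminus W$ into classes under flipping switches
  that are disjoint from $W$. Call a class $C$ \emph{large} if $|C|\geq4^N$. A rich set $x$ splits at
  least $n/5\geq5N$ switches, of which at most $N$ meet $W$. So $x\setminus W$ lies in a large class.
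  We require that for every large $C$, every $j$, and all $j$-subsets $w,w''$ of $W$,
  \begin{equation}\label{eq:mix}
    \#\{y\in C:\pi_y(w)=w''\}\ \geq\ \tfrac12|C|\Big/\binom Nj .
  \end{equation}
  For independent uniform $\pi_y$, the left side has mean $|C|/\binom Nj\geq2^N$. By Chernoff's bound,
  \eqref{eq:mix} fails with probability at most $\exp(-2^N/8)$. There are at most $2^n4^N$ conditions,
  so a suitable choice exists.

  Now fix $U$ and a large $C$, and consider the triples $(U,y\cup w,y\cup w')$ of the given demand with
  $y\in C$. All sets $w,w'$ that occur have the same size $j$. Put $B=\binom Nj$. Regard each triple as
  an edge $ww'$ of a bipartite multigraph. Its maximum degree is $O(|C|)$. Split it into $O(|C|)$
  matchings, and distribute these evenly among the $B$ subsets $w''\subseteq W$ of size $j$. Each triple
  thus receives a set $w''$, and each combination $(w,w'')$ or $(w',w'')$ occurs $O(|C|/B)$ times.

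  By~\eqref{eq:mix}, we can give each triple two sets $y_1,y_2\in C$ with
  $\pi_{y_1}(w)=w''=\pi_{y_2}(w')$, in such a way that each combination $(y_1,w)$ or $(y_2,w')$ occurs
  $O(1)$ times. Route the triple through
  \[ y\cup w\ \to\ y_1\cup w\ \to\ y_1\cup w''\ \to\ y_2\cup w''\ \to\ y_2\cup w'\ \to\ y\cup w'. \]
  Since $(y_1,w'')$ determines $w$ and $(y_2,w'')$ determines $w'$, every set occurs $O(1)$ times at
  each stage. Taken over all $U$ and $C$, each arrow is therefore a demand. The first, third and fifth
  are routable by Lemma~\ref{lem:switch}. The other two are covered by $O(1)$ copies
  of~\eqref{eq:wires} and its reverse.
\end{proof}

\begin{lemma}\label{lem:unit}
  A demand is routable if in each of its triples $x$ and $x'$ are good.
\end{lemma}
\begin{proof}
  We cover the good sets by a product with $O(1)$ factors. Put $D_i=S_i\setminus R$ and
  $M_i=\binom{|D_i|}{\lfloor|D_i|/2\rfloor}$. Let $\cF_{i,j}$ be the family of $j$-subsets of $D_i$ that
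  split at least $|S_i|/5$ switches. Only an exponentially small fraction of all subsets of $D_i$ split
  fewer switches. So $|\cF_{i,j}|=\Theta(M_i)$ whenever $j=|D_i|/2+O(\sqrt n)$. For such $j$, fix a
  surjection $\varphi_{i,j}\colon[M_i]\to\cF_{i,j}$ with fibres of size $O(1)$.

  For $0<i<p$, let $I_i$ be the set of integers within $3p\sqrt n$ of $(|D_1|+\dots+|D_i|)/2$. Given
  $U$, put $h_0=0$ and let $h_p$ be the size of the sets in $X_U$, which is within $|R|$ of $|D|/2$.
  Define
  \[ \Phi_U\colon\prod_{i=1}^{p}[M_i]\times\prod_{i=1}^{p-1}I_i\to X_U,\qquad
     \Phi_U(\mu,h)=\bigcup_{i=1}^p\varphi_{i,\,h_i-h_{i-1}}(\mu_i). \]
  This map has fibres of size $O(1)$. Its image consists of rich sets and contains every good member
  of $X_U$. Changing one coordinate changes the image only inside one set $D_i\cup D_{i+1}$. That set
  lies in an interval of length at most $N$, so its labels are distinct. With symbols from row $2$ we
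  can complete it to a set $W$ as in Lemma~\ref{lem:block}, which depends on the coordinate but not on
  $U$.

  Lift the demand to the products, cover it by $O(1)$ permutations for each $U$, and factor these by
  Lemma~\ref{lem:box}. Under the maps $\Phi_U$, each of the $O(1)$ stages becomes a demand that is
  routable by Lemma~\ref{lem:block}.
\end{proof}

So far, no walk leaves its unit. The second clock removes this restriction.

\begin{proof}[Proof of Lemma~\ref{lem:route}]
  Lemmas~\ref{lem:program} and~\ref{lem:unit} also hold with $R'$ in place of $R$, for the same set $Z$
  and the same good sets. We refer to the corresponding ports as $R'$-ports. A \emph{door} between
  $U\in\cU$ and $U'\in\cU'$ is a good vertex $z\in Z$ such that $z\cap R\in U$ and $z\cap R'\in U'$, and
  these two sets have the same time. Along a port, one clock runs while the other stands still. So each
  port and each $R'$-port contains at most one door.

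  To specify a door between $U$ and $U'$, we may choose any good subset of $T$ of the right size and any
  member of $U'$. The member of $U$ is then determined by its time and checksum. By
  Lemma~\ref{lem:typ}, we can select the same number $M=\Omega(LN2^{|T|}/\sqrt n)$ of doors for every
  pair $(U,U')$. Identify the selected doors with $\cU\times\cU'\times[M]$.

  Lemma~\ref{lem:typ} also gives $|\cU'|LN\geq2^{|R'|-1}$. Hence the number of ports of a unit $U$ is
  \[ |X_U|=O\bigl(2^{|T|+|R'|}/\sqrt n\bigr)=O(|\cU'|M). \]
  Assign to each good port of $U$ a door in $\{U\}\times\cU'\times[M]$, using each door $O(1)$ times.
  The edges of the ports are tame, so we may freely move $O(1)$ vertices along each port, and likewise
  along each $R'$-port. By Lemma~\ref{lem:unit}, we can thus route all listed vertices to their doors.

  What remains is a list of pairs of doors in which each door occurs $O(1)$ times. Cover it by $O(1)$
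  permutations of $\cU\times\cU'\times[M]$, and factor these by Lemma~\ref{lem:box}. Each factor
  preserves the first or the second coordinate. It is therefore routable by Lemma~\ref{lem:unit}, applied
  to $R$ or to $R'$.
\end{proof}

\section{Placing the branch vertices}\label{sec:stars}

Let $G$ have maximum degree at most $d$ and $m\leq c|J|/d^2$ edges, where $c>0$ is a small constant.
We must choose the stars of a drawing and connect their leaves to the ports. Call a vertex of $G$
\emph{light} if its degree is at most $N/6$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:light}
  The stars of the light vertices can be chosen so that no two touch and all their leaves lie on
  distinct good ports.
\end{lemma}
\begin{proof}
  Let $A\in Z$ be typical. Flipping a split pair of type $0$ between rows $2$ and $3$ gives a neighbour
  of $A$, which we call a \emph{candidate}. There are at least $N/3$ candidates. They are pairwise
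  non-adjacent and lie on distinct good ports.

  Choose the stars one at a time. A vertex of $Z$ is \emph{blocked} if it touches an earlier star or
  shares a port with an earlier leaf. By~\eqref{eq:Z} and $L=O(n)$, there are $O(mn)$ blocked vertices.
  By~\eqref{eq:Z} again, each is a candidate for $O(n)$ sets $A\in Z$. Hence only $O(mn)$ typical sets
  $A\in Z$ are blocked or have more than $N/6$ blocked candidates. For small $c$ this is less than
  $|J|/(2N)$. So there is an unblocked centre with enough unblocked candidates to serve as leaves.
\end{proof}

A vertex of degree $d$ must use every symbol in one of its flips, so for heavy vertices we cannot
afford to discard candidates. We place their centres far apart instead.

\begin{lemma}\label{lem:heavy}
  The stars of the heavy vertices can be chosen so that no two touch and the following holds. Their
  leaves can be joined to good ports by walks of length two, whose steps form a tame list, with $O(1)$
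  walks ending on each port.
\end{lemma}
\begin{proof}
  We use a code of Graham and Sloane~\cite{GS80}. Take a prime $Q$ with $n<Q\leq2n$. At least
  $|J|/(2Q^3)$ typical sets $A$ agree in the three sums $\sum_{a\in A}a^j\bmod Q$, for $j=1,2,3$. Any
  two of them, $A$ and $A'$, have distance at least $4$. Otherwise $A\setminus A'$ and $A'\setminus A$
  would have the same size, at most $3$, and the same power sums. By Newton's identities they would be
  the root sets of the same polynomial over $\mathbb{F}_Q$, although they are disjoint.

  There are at most $12m/N$ heavy vertices, so for small $c$ we can give them distinct centres from this
  family. For each centre $A$, independently choose a uniformly random perfect matching between $A$ and
  $S\setminus A$. Its pairs define $d$ pairwise non-adjacent neighbours of $A$, among which we pick the
  leaves. No two stars touch, and the set $Y$ of all their leaves is independent.

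  We claim that, with positive probability, every vertex $z$ has $O(n^2)$ elements of $Y$ within
  distance $2$. At most one centre is within distance $1$ of $z$. For the centres $A$ at distance $2$,
  the $4$-sets $A\triangle z$ are disjoint, so there are at most $n/4$ such centres. These two groups
  contribute $O(n^2)$ leaves. For the centres at distance $3$, no two of the $6$-sets $A\triangle z$
  share three symbols, so there are at most $n^3$ such centres. Each has nine neighbours at distance $2$
  from $z$. Its matching selects at most three of them, and $9/d$ in expectation. By Chernoff's bound,
  the total exceeds $36n^2$ with probability $\exp(-\Omega(n^2))$. More distant centres contribute
  nothing, so a union bound over $z$ proves the claim. Fix such a choice of $Y$.

  Let $\cN(z)$ consist of $z$ and its neighbours. A vertex at distance $2$ from $z$ has four neighbours
  in $\cN(z)$. A vertex at distance $1$ has fewer than $2d$, and $Y$ contains at most $d$ such vertices
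  because it is independent. The vertex $z$ itself has $d^2$. Therefore
  \begin{equation}\label{eq:spread}
    \sum_{y\in Y}\#\{\text{neighbours of $y$ in }\cN(z)\}=O(n^2)\qquad\text{for every }z.
  \end{equation}

  Independently for each $y\in Y$, choose a uniformly random neighbour $y'$ of $y$, and then a uniformly
  random neighbour $y''$ of $y'$ in $Z$. Since the centre is typical, $y'$ splits at least $N/3$ pairs
  of type $\ell(y')+\omega$. So there are at least $N/3$ choices for $y''$, and all lie on good ports.
  By~\eqref{eq:spread}, for every $z$ the expected number of $y$ with $y'\in\cN(z)$ is $O(1)$. Hence, for
  $z\in Z$, the expected number of $y$ with $y''=z$ is $O(1/n)$. By~\eqref{eq:Z} and $L=O(n)$, the
  expected number of $y$ with $y''$ in a given set $\cN(z)$, or on a given port, is $O(1)$.

  Say that two leaves \emph{interfere} if their first steps touch, their second steps touch, or their
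  walks end on the same port. Fix a leaf $y$. We claim that the expected number of other leaves $y_1$
  that interfere with it is $O(1)$. After conditioning on the walk of $y$, the estimates above cover all
  cases that involve $y_1'$ or $y_1''$. Since $Y$ is independent, the only other case is
  $y_1\in\cN(y')$. There are $O(n^2)$ leaves at distance $2$ from $y$, and each lies in $\cN(y')$ with
  probability $4/d^2$. This proves the claim.

  Finally, give each leaf one of $K_0$ colours, uniformly and independently. For each two leaves,
  consider the bad event that they interfere and have the same colour. It is independent of the
  collection of bad events that involve neither leaf. The probabilities of all remaining bad events,
  including this one, sum to $O(1/K_0)$, which is at most $1/8$ for a suitable constant $K_0$. Under
  this condition the general Lov\'asz Local Lemma~\cite[Chapter~5]{AS16}, with weights equal to twice
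  the probabilities, gives an outcome without bad events. In that outcome the first steps are tame, the
  second steps are tame, and at most $K_0$ walks end on any port.
\end{proof}

Each end of an edge of $G$ now leads to a vertex on a good port, and each port is reached $O(1)$ times.
The Routing Lemma completes the drawing so that the steps of all walks form a tame list. The stars need
two more colours, one for the light and one for the heavy vertices. With the Separation Lemma we have
proved the following.

\begin{theorem}\label{thm:universal}
  There are constants $c>0$, $K$ and $d_0$ such that the following holds for all $d\geq d_0$. Every
  connected graph with maximum degree at most $d$ and at most $c\binom{2d}{d}/d^2$ edges has a
  triangle-free subdivision that is an induced subgraph of $J(2d+2K,d+K)$. This subdivision is an SPG
  with strong adjacency, end-point count and the singleton property.
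\end{theorem}

\section{A matching lower bound}

There are two obstructions: a vertex of high degree, and expansion.

\begin{lemma}\label{lem:star}
  The star with $\Delta$ edges satisfies $s(K_{1,\Delta})\geq2\Delta$.
\end{lemma}
\begin{proof}
  In a subdivision of the star, the $\Delta$ neighbours of the centre are pairwise non-adjacent. Each
  arises from the centre by a flip, and two flips that share a symbol give adjacent sets. So the
  $\Delta$ flipped pairs are disjoint.
\end{proof}

Call a graph with $\nu$ vertices and $m$ edges a \emph{$\gamma$-expander} if at least $\gamma m|X|/\nu$
edges leave each set $X$ of at most $\nu/2$ vertices. The next proof combines the coordinate-cut argument
of~\cite{HMS25} with the usual count of $(d-1)$-sets.

\begin{lemma}\label{lem:lower}
  Fix $\gamma>0$. If $G$ is a connected $\gamma$-expander with $\nu\geq2$ vertices and $m\leq\nu^{3/2}$
  edges, then $s(G)\geq\log m+\frac52\log\log\nu-O(1)$, where the constant depends only on $\gamma$.
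\end{lemma}
\begin{proof}
  We may assume that $\nu$ is large. Let $G'$ be a subdivision with the three properties, of dimension
  $d$ on $n=s(G)$ symbols. Clearly $n\geq\log\nu$. If $n>2\log\nu$, the claim follows from
  $m\leq\nu^{3/2}$. So assume $n\leq2\log\nu$.

  Each symbol $a$ divides the $\nu$ branch vertices into those that contain it and those that do not.
  Let $\theta_a\leq1/2$ be the fraction on the smaller side, and let $\theta$ be the average of the
  $\theta_a$. Write $H$ for the binary entropy function. Subadditivity of entropy for a random branch
  vertex, followed by concavity, gives
  \[ \log\nu\leq\sum_aH(\theta_a)\leq nH(\theta). \]
  Thus $H(\theta)\geq1/2$, and so $\theta\geq1/10$.

  The symbol $a$ enters or leaves along at least $\gamma m\theta_a$ of the subdivision paths. By strong
  adjacency and the singleton property, each edge of $G'$ changes exactly two symbols. So $G'$ has at
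  least $\gamma mn/20$ edges, and hence at least $\gamma mn/20-m=\Omega(mn)$ vertices. On the other hand,
  end-point count bounds its number of vertices by
  \[ \frac2d\binom n{d-1}=\frac2{n+1}\binom{n+1}d=O\bigl(2^nn^{-3/2}\bigr). \]
  Therefore $2^n=\Omega(mn^{5/2})$, and the claim follows from $n\geq\log\nu$.
\end{proof}

For every large even $\nu_0$ there is a cubic graph on $\nu_0$ vertices whose normalized adjacency matrix
has second largest eigenvalue at most $1-\gamma$, where $0<\gamma<1$ is absolute; see~\cite{HLW06}.
Replace each vertex by $r$ copies and each edge by a complete bipartite graph. The result $G_{\nu_0,r}$
is connected and $3r$-regular. Its normalized adjacency matrix has the old eigenvalues together with
zeros. In a $3r$-regular graph on $\nu$ vertices with this eigenvalue bound, at least
$3r\gamma|X|(1-|X|/\nu)$ edges leave any set $X$. So $G_{\nu_0,r}$ is a $\gamma$-expander. We can now
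put the bounds together.

\begin{theorem}\label{thm:main}
  The following hold with absolute error terms.
  \begin{enumerate}
    \item Let $3\leq\Delta\leq m$. The maximum of $s(G)$ over all connected graphs with at most $m$ edges
      and maximum degree at most $\Delta$ is
      \[ \max\{2\Delta,\ \log m+\tfrac52\log\log m\}+O(1). \]
    \item Let $3\leq\Delta<\binom n{\lfloor n/2\rfloor}$. The maximum of $s(G)$ over all SPGs on $n$
      symbols with the singleton property and maximum degree at most $\Delta$ is
      \[ \max\{2\Delta,\ n+2\log n+\log\Delta\}+O(1). \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  For the first part, note that $\binom{2d}d/d^2=\Theta(4^dd^{-5/2})$. So Theorem~\ref{thm:universal}
  applies as soon as $d\geq\max\{d_0,\Delta\}$ and $2d\geq\log m+\frac52\log\log m+C$, for a suitable
  constant $C$. This gives the upper bound. For the lower bound we may assume that $m$ is large. Use
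  Lemma~\ref{lem:star}, and apply Lemma~\ref{lem:lower} to $G_{\nu_0,1}$ with
  $\nu_0=2\lfloor m/3\rfloor$.

  For the second part, put $B=\binom n{\lfloor n/2\rfloor}$. The graphs of singleton SPGs on $n$ symbols
  are exactly the connected graphs with at most $B$ vertices. If the maximum degree is at most $\Delta$,
  such a graph has at most $m=\Delta B$ edges. Since $\Delta<B$,
  \[ \log m+\tfrac52\log\log m=n+2\log n+\log\Delta+O(1), \]
  so the upper bound follows from the first part. The star $K_{1,\Delta}$ has at most $B$ vertices and
  gives the lower bound $2\Delta$. This suffices if $\Delta\geq n$ or if $n$ is bounded. Otherwise take
  $r=\lfloor\Delta/3\rfloor$ and the largest even $\nu_0\leq B/r$. Then $G_{\nu_0,r}$ has $\Theta(B)$
  vertices and $\Theta(\Delta B)$ edges, and Lemma~\ref{lem:lower} gives the other term.
\end{proof}

\section{Discussion}

The coefficient $5/2$ has three sources. Using sets of a single size accounts for $1/2$, end-point count
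accounts for $1$, and the length of the subdivision paths in an expander accounts for the remaining $1$.
Theorem~\ref{thm:universal} shows that, apart from the degree, there is no further obstruction beyond a
constant number of symbols. Our constant is very large, and we have not tried to reduce it.

Two refinements remain open. We choose the dimension to be half the number of symbols, and it would be
interesting to know the corresponding threshold for $J(n,d)$ when $d$ is much smaller than $n$. We also
discard the original sets. One may ask whether, for bounded degree, $2\log n+O(1)$ new symbols still
suffice if each branch vertex must meet the old symbol set in its original set. By
Theorem~\ref{thm:main}, no smaller bound is possible.

H\"ahnle also asked whether subdivision can be made to preserve \emph{dimension reduction}, the property
that the vertices containing any given set of symbols induce a connected or empty subgraph. With so few
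symbols, a construction that subdivides every edge cannot achieve this. Indeed, in a singleton SPG, let
$A$ be a vertex of degree two whose neighbours omit the symbols $a\in A$ and $b\in A$, respectively.
Under dimension reduction, $A$ is the only set that contains $\{a,b\}$. So there are at most
$\binom{n+1}2$ vertices of degree two, and subdividing all of $m$ edges requires $\Omega(\sqrt m)$
symbols.

\end{document}
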